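# Kendall's tau and Spearman's rho for zero-inflated and tied data: The exact region of the tie-corrected coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's tau and Spearman's rho are often reported together, so it matters which pairs of values can occur. For continuous variables the answer is the non-convex region $\Omega$ of Schreyer, Paulin and Trutschnig. For zero-inflated, count or ordinal data, the two coefficients are divided by different tie corrections, and that theorem no longer applies. We prove that Kendall's $\tau_b$ and the mid-rank Spearman correlation $\rho_b$ satisfy $(\tau_b,\rho_b)\in\Omega$ for every bivariate distribution with non-degenerate margins. The exact region over all such distributions is therefore $\Omega$, and it contains the coefficients of every data set with two non-constant columns. Distributions with ties attain precisely the interior of $\Omega$ and the corners $\pm(1,1)$. The proof combines Razborov's theorem on triangle densities with an estimate for large atoms. We also show that dividing the coefficients by their best-possible bounds can take the pair outside $\Omega$. This happens for some negatively associated zero-inflated continuous variables and for some positively associated counts.

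## 1. Introduction

Claim amounts, rainfall totals and event counts typically contain many zeros, and often many other repeated values. Association between such variables is usually summarized by Kendall's tau and Spearman's rho with the tie corrections discussed by Kendall [11]. The resulting coefficients, $\tau_b$ and the Pearson correlation $\rho_b$ of the mid-ranks, are the ones returned by standard software. They are then read on the same scale as their continuous counterparts. This raises the question of whether they are related to each other in the same way.

For continuous variables the relationship is well understood. Daniels [6] proved that $|3\tau-2\rho|\le1$, and Durbin and Stuart [9] added two quadratic inequalities. Schreyer, Paulin and Trutschnig [19] determined the exact region $\Omega$ of attainable pairs. Exact regions for other pairs of measures have followed, again for continuous margins; see [1, 2].

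For zero-inflated variables, the literature has mainly treated one coefficient at a time [4, 8, 16, 17]. Arends, Lyu, Mesfioui, Perrone and Trufin [3] derive best-possible bounds for Spearman's rho, Gini's gamma and Spearman's footrule, and use them to judge the strength of association. They name the relationship between tau and rho under zero inflation as a direction for further work, and point to a first study in [5].

Here we determine the exact region of $(\tau_b,\rho_b)$ over all distributions with non-degenerate margins, and show that it equals $\Omega$. Both margins may have any number of atoms. For the uncorrected coefficients, membership of $\Omega$ follows from [19] by breaking ties at random. The corrections, however, enlarge the two coordinates by different factors, and nothing in [19] prevents this from moving a point out of the region. Indeed, we show that division by the best-possible bounds can do so. Along the way we obtain a short derivation of the main inequality of [19] from Razborov's theorem on triangles in graphs [18].

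Section 2 fixes the notation and states the earlier theorems that we use. Section 3 presents the exact region, the values attainable under ties, and the effect of dividing by the best-possible bounds. Section 4 works through two examples, and Section 5 lists open questions. The proofs are collected in the Appendix.

## 2. Background

Let $(X,Y)$ have joint distribution function $J$ and margins $F$ and $G$. Throughout, **neither variable is almost surely constant**. Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)$, and put
$$\xi_{kl}=\operatorname{sign}(X_k-X_l),\qquad \eta_{kl}=\operatorname{sign}(Y_k-Y_l).$$
The uncorrected coefficients are
$$\tau=\mathbb E[\xi_{12}\eta_{12}],\qquad \rho=3\,\mathbb E[\xi_{12}\eta_{13}].$$
In the notation of [3], these are $Q(J,J)$ and $3Q(J,\Pi)$. We write $u_+=\max\{u,0\}$.

Let $\pi_1=F(X)-F(X^-)$ and $\pi_2=G(Y)-G(Y^-)$ be the masses of the atoms at which the two variables fall. For $i=1,2$, define
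$$t_i=\mathbb E[\pi_i],\qquad s_i=\mathbb E[\pi_i^2],\qquad a_i=1-t_i,\qquad b_i=1-s_i.$$
Thus $t_i$ and $s_i$ are the probabilities that two, respectively three, observations are tied in margin $i$. Put $t=\max\{t_1,t_2\}$. Let $m_i<1$ be the largest mass of an atom of margin $i$, with $m_i=0$ for a continuous margin. Then $s_i\le m_it_i$ and $0<a_i\le b_i\le1$.

We call $X$ *zero-inflated continuous* if it is non-negative and its only atom is at zero, with mass $p_1\in(0,1)$. In that case $a_1=1-p_1^2$ and $b_1=1-p_1^3$. The corresponding mass for $Y$ is $p_2$.

The tie-corrected coefficients [11, 15] are
$$\tau_b=\frac{\tau}{\sqrt{a_1a_2}},\qquad \rho_b=\frac{\rho}{\sqrt{b_1b_2}}.$$
When $J$ is an empirical distribution, they are the usual sample tau-b and the Pearson correlation of the mid-ranks.

Our argument also covers other ways of combining the two margins. A *concave mean* is a concave, positively homogeneous function $\mu:[0,\infty)^2\to[0,\infty)$ with $\mu(1,1)=1$. For such a function, set
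$$\bar a=\mu(a_1,a_2),\qquad \bar b=\mu(b_1,b_2),\qquad \tau_\mu=\tau/\bar a,\qquad \rho_\mu=\rho/\bar b.$$
The geometric mean gives $(\tau_b,\rho_b)$. Other examples are the minimum and the weighted arithmetic means, which include the corrections used in Somers' coefficients [20].

A concave mean is superadditive. It is therefore non-decreasing, lies between the minimum and the maximum of its arguments, and satisfies
$$\mu(u_1,u_2)-\mu(v_1,v_2)\ge\min_i\,(u_i-v_i)\qquad\text{if } u_i\ge v_i\ge0 \text{ for } i=1,2. \tag{1}$$

We next describe $\Omega$. For $x\in[\frac1n,\frac1{n-1}]$ with $n\ge2$, let $r\ge\ell\ge0$ be the unique solution of
$$(n-1)r+\ell=1,\qquad (n-1)r^2+\ell^2=x,$$
and put $g(x)=(n-1)r^3+\ell^3$. With $g(0)=0$, this defines a continuous function on $[0,1]$. Let
$$\Psi(z)=1-2g\Big(\frac{1-z}2\Big),\qquad \Omega=\{(z,y)\in[-1,1]^2:\ -\Psi(-z)\le y\le\Psi(z)\}.$$

**Theorem 2.1** (Schreyer, Paulin and Trutschnig [19]). *The set of pairs $(\tau,\rho)$ attained by continuous random variables is $\Omega$.*

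The same function $g$ occurs in extremal graph theory.

**Theorem 2.2** (Razborov [18]). *Consider a sequence of graphs whose numbers of vertices tend to infinity. Suppose that the proportion of pairs that are edges tends to $1-x$, and the proportion of triples that are triangles tends to $\Delta$. Then*
$$\Delta\ge1-3x+2g(x).$$

The right-hand side is the limiting triangle density of complete multipartite graphs with parts of relative sizes $r,\dots,r,\ell$.

## 3. Results

### 3.1. The exact region of the tie-corrected coefficients

We first explain the idea behind the main theorem. The coefficients $\tau$ and $\rho$ can be compared by classifying triples of observations, an approach that goes back to Daniels [6] and Kruskal [13]. Join two observations by an edge when they are concordant. Then $\tau$ and the tie probability determine the edge density, and the triangle density gives a lower bound on $3\tau-2\rho$. Razborov's bound has been used for increasing pairs and triples in permutations by Kenyon, Král', Radin and Winkler [12]. Here it yields
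$$\rho\le\Psi(\tau-t_i)+s_i,\qquad i=1,2. \tag{2}$$
For continuous margins, Eq. (2) is the main inequality of [19].

The main difficulty lies in the range $0<\tau_b<1$, where the upper boundary of $\Omega$ consists of infinitely many convex arcs. If all atoms have mass below $(1-\tau_b)/2$, then Eq. (2) gains more from the ties than the correction costs. A larger atom is a large set of mutually non-concordant observations. We show that it forces the pair below a line through the relevant boundary point. In both cases, Eq. (1) then combines the two margins.

**Theorem 3.1.** *Let $(X,Y)$ have arbitrary non-degenerate margins, and let $\mu$ be a concave mean. Then $|\tau_\mu|\le1$ and*
$$-\Psi(-\tau_\mu)\le\rho_\mu\le\Psi(\tau_\mu).$$
*In particular, $(\tau_b,\rho_b)\in\Omega$. If at least one margin has an atom and $|\tau_\mu|<1$, both displayed inequalities are strict.*

*Proof.* See Appendix A.3. ∎

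The theorem applies to empirical distributions, so it holds for every sample size and every pattern of ties. It includes the classical inequalities, with unchanged constants:
$$|3\tau_b-2\rho_b|\le1,\qquad \frac{(1+\tau_b)^2}2-1\le\rho_b\le1-\frac{(1-\tau_b)^2}2 .$$
Consequently $|\rho_b-\tau_b|\le\frac12$. The two coefficients can have opposite signs only when $|\tau_b|<\frac13$ and $|\rho_b|<\frac12$.

### 3.2. Attainable values under ties

The next result shows that margins with few ties fill almost all of $\Omega$. It also shows that a dominant atom confines $(\tau_b,\rho_b)$ to a neighbourhood of the diagonal. We do not claim that its constants are optimal.

**Theorem 3.2.** *Fix non-degenerate margins $F$ and $G$ and a concave mean $\mu$.*

*(a) Every point of $\Omega$ whose distance from the boundary exceeds $7t$ in the maximum norm equals $(\tau_\mu,\rho_\mu)$ for some joint distribution with these margins.*

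*(b) Every joint distribution with these margins satisfies $|\rho_b-\tau_b|\le\sqrt{a_1a_2}$.*

*Proof.* See Appendix A.4. ∎

Combining the two theorems gives the following exact regions. In each class the margins are allowed to vary.

**Corollary 3.3.** *For non-degenerate $X$ and $Y$, the set of attainable pairs $(\tau_b,\rho_b)$ is*

*(a) $\Omega$, over all distributions;*

*(b) $\operatorname{int}\Omega\cup\{(1,1),(-1,-1)\}$, over all distributions in which some margin has an atom, and also over all pairs of count variables with positive masses at zero;*

*(c) $\operatorname{int}\Omega\cup\{(1,1)\}$, over all pairs of zero-inflated continuous variables.*

*Proof.* See Appendix A.4. ∎

### 3.3. Normalization by the best-possible bounds

For given margins, the extreme values $\tau_{\min},\tau_{\max},\rho_{\min},\rho_{\max}$ are attained at the Fréchet–Hoeffding bounds [14]. One way to compare a coefficient with its range, in the spirit of [3], is to use
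$$\tau^*=\begin{cases}\tau/\tau_{\max},&\tau\ge0,\\ \tau/|\tau_{\min}|,&\tau<0,\end{cases}\qquad \rho^*=\begin{cases}\rho/\rho_{\max},&\rho\ge0,\\ \rho/|\rho_{\min}|,&\rho<0.\end{cases}$$
For zero-inflated continuous margins, it is shown in [8] and [3] that
$$\tau_{\max}=1-\max\{p_1,p_2\}^2,\qquad \rho_{\max}=1-\max\{p_1,p_2\}^3, \tag{3}$$
and, when $p_1+p_2\le1$,
$$\tau_{\min}=p_1^2+p_2^2-1,\qquad \rho_{\min}=p_1^3+p_2^3-1. \tag{4}$$

If $(\tau^*,\rho^*)\in\Omega$, then Daniels' inequality gives $1+\rho^*\le\frac32(1+\tau^*)$ and $1-\rho^*\le\frac32(1-\tau^*)$. In general these inequalities fail, whatever constant replaces $\frac32$.

**Theorem 3.4.**

*(a) If $X$ and $Y$ are zero-inflated continuous and $\tau,\rho\ge0$, then $(\tau^*,\rho^*)\in\Omega$.*

*(b) Consider zero-inflated continuous margins with $q=1-p_1-p_2\ge0$ and*
$$(2q+p_1p_2)(1-p_1^2-p_2^2)>2q\,(1-p_1^3-p_2^3). \tag{5}$$
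*Some joint distribution with these margins has $\tau,\rho<0$ and $(\tau^*,\rho^*)\notin\Omega$. If $q=0$, the ratio $(1+\rho^*)/(1+\tau^*)$ is unbounded over such distributions.*

*(c) The ratio $(1-\rho^*)/(1-\tau^*)$ is unbounded over distributions on $\{0,1,2\}^2$ with $\tau,\rho>0$ and $\tau^*<1$.*

*Proof.* See Appendix A.5. ∎

## 4. Case study

We illustrate the difference between the two normalizations with two constructed examples. All values come from closed formulas.

The first example is a data set of twenty pairs of counts. Nine equal $(0,0)$, nine equal $(2,2)$, one equals $(1,1)$ and one equals $(0,2)$.

The second uses the zero proportions $p_1=0.225$ and $p_2=0.716$ reported in [3] for the Danish fire losses, which satisfy Eq. (5). Only these proportions are taken from the data. The dependence is that of Appendix A.5, with $\delta=0.05$.

**Table 1.** The two coefficients under different normalizations.

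| Example | Version | tau | rho | 3·tau − 2·rho |
|---|---|---|---|---|
| Counts | Uncorrected | 0.4900 | 0.7046 | 0.061 |
| | Tie-corrected | 0.8991 | 0.8990 | 0.899 |
| | Divided by the bounds | 0.9800 | 0.9395 | **1.061** |
| Fire-loss margins | Uncorrected | −0.4174 | −0.5715 | −0.109 |
| | Tie-corrected | −0.6137 | −0.7225 | −0.396 |
| | Divided by the bounds | −0.9558 | −0.9195 | **−1.028** |

In each example, Theorems 2.1 and 3.1 guarantee a copula whose tau and rho equal the tie-corrected values. No copula has the values obtained by dividing by the bounds, because they violate Daniels' inequality.

## 5. Conclusions

The classical tie corrections preserve the whole relationship between Kendall's tau and Spearman's rho. For any non-degenerate margins, the pair $(\tau_b,\rho_b)$ is also the pair of coefficients of some continuous distribution. Division by the best-possible bounds has the same property for zero-inflated continuous variables with $\tau,\rho\ge0$, but not in general.

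Two questions are not answered here. The first is the exact region of $(\tau_b,\rho_b)$ for a fixed pair of count margins, which Theorems 3.1 and 3.2 only enclose. The second is the exact region of $(\tau^*,\rho^*)$ over all margins, which by Theorem 3.4 is strictly larger than $\Omega$.

## References

[1] J. Ansari and M. Rockel. The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176, 2026.

[2] J. Ansari, M. Rockel and S. Steinmaßl. The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890, 2026.

[3] J. Arends, G. Lyu, M. Mesfioui, E. Perrone and J. Trufin. Rank-based concordance for zero-inflated data: New representations, estimators, and sharp bounds. arXiv:2510.16504, 2025.

[4] J. Arends, G. Lyu, M. Mesfioui, E. Perrone and J. Trufin. Spearman's rho for zero-inflated count data: formulation and attainable bounds. arXiv:2503.13148, 2025.

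[5] J. Arends and E. Perrone. Association measures for zero-inflated data with application to public transport. In *Statistics for Innovation II*, 65–71. Springer, 2025.

[6] H. E. Daniels. Rank correlation and population models. *J. R. Stat. Soc. B*, 12:171–181, 1950.

[7] M. Denuit and P. Lambert. Constraints on concordance measures in bivariate discrete data. *J. Multivariate Anal.*, 93:40–57, 2005.

[8] M. Denuit and M. Mesfioui. Bounds on Kendall's tau for zero-inflated continuous variables. *Statist. Probab. Lett.*, 126:173–178, 2017.

[9] J. Durbin and A. Stuart. Inversions and rank correlation coefficients. *J. R. Stat. Soc. B*, 13:303–309, 1951.

[10] A. W. Goodman. On sets of acquaintances and strangers at any party. *Amer. Math. Monthly*, 66:778–783, 1959.

[11] M. G. Kendall. The treatment of ties in ranking problems. *Biometrika*, 33:239–251, 1945.

[12] R. Kenyon, D. Král', C. Radin and P. Winkler. Permutations with fixed pattern densities. *Random Structures Algorithms*, 56:220–250, 2020.

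[13] W. H. Kruskal. Ordinal measures of association. *J. Amer. Statist. Assoc.*, 53:814–861, 1958.

[14] M. Mesfioui and A. Tajar. On the properties of some nonparametric concordance measures in the discrete case. *J. Nonparametr. Stat.*, 17:541–554, 2005.

[15] J. Nešlehová. On rank correlation measures for non-continuous random variables. *J. Multivariate Anal.*, 98:544–567, 2007.

[16] E. Perrone, E. van den Heuvel and Z. Zhan. Kendall's tau estimator for bivariate zero-inflated count data. *Statist. Probab. Lett.*, 199:109858, 2023.

[17] R. S. Pimentel, M. Niewiadomska-Bugaj and J.-C. Wang. Association of zero-inflated continuous variables. *Statist. Probab. Lett.*, 96:61–67, 2015.

[18] A. A. Razborov. On the minimal density of triangles in graphs. *Combin. Probab. Comput.*, 17:603–618, 2008.

[19] M. Schreyer, R. Paulin and W. Trutschnig. On the exact region determined by Kendall's τ and Spearman's ρ. *J. R. Stat. Soc. B*, 79:613–633, 2017.

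[20] R. H. Somers. A new asymmetric measure of association for ordinal variables. *Amer. Sociol. Rev.*, 27:799–811, 1962.

## Appendix: Proofs of the results

### A.1. Preliminaries

**Lemma A.1.** *Let $z\in[-1,1]$, $x=(1-z)/2$ and $\varepsilon=g(x)-x^2$.*

*(i) If $z\le0$, then $\Psi(z)=(1+3z)/2$.*

*(ii) If $-1\le z'\le z$, then $\Psi(z')\le\Psi(z)-\frac32x(z-z')$.*

*(iii) We have $\varepsilon\ge0$. If $z\ge0$, then $\varepsilon\le\frac29x^3$ and $\frac12\le\Psi(z)\le\frac12+z$.*

*Proof.* (i) Here we may take $n=2$. Then $x=1-2r\ell$ and $g(x)=1-3r\ell=(3x-1)/2$.

(ii) Inside each interval $(\frac1n,\frac1{n-1})$,
$$\frac{dx}{dr}=2(n-1)(r-\ell),\qquad \frac{dg}{dr}=3(n-1)(r^2-\ell^2).$$
Since $x\le r$, this gives $g'(x)=\frac32(r+\ell)\ge\frac32x$. Hence $g(x')\ge g(x)+\frac32x(x'-x)$ for $x'\ge x$, which is the claim.

(iii) The case $x=0$ is immediate. Otherwise, $x$ and $g(x)$ are the first two moments of a variable equal to $\ell$ with probability $\ell$ and to $r$ with probability $1-\ell$. Its variance is
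$$\varepsilon=\frac{\ell\,(x-\ell)^2}{1-\ell}\ge0.$$
If $z\ge0$, we may take $n\ge3$, so that $\ell\le\frac13$. Since $\ell(x-\ell)^2\le\frac4{27}x^3$ for $0\le\ell\le x$, we obtain $\varepsilon\le\frac29x^3$. Finally,
$$\tfrac12=\Psi(0)\le\Psi(z)\le1-2x^2=\tfrac12+z-\tfrac12z^2.\qquad∎$$

We also need the triple identity behind Daniels' inequality. Put
$$c_X=\xi_{12}+\xi_{23}+\xi_{31},\qquad c_Y=\eta_{12}+\eta_{23}+\eta_{31}.$$
If two of $X_1,X_2,X_3$ are equal, then $c_X=0$. Otherwise $c_X=\pm1$, according to the cyclic orientation of the three values. By inclusion–exclusion,
$$P(c_X\ne0)=1-3t_1+2s_1=3a_1-2b_1,$$
and similarly for $Y$. In the expansion of $c_Xc_Y$, three terms have mean $\tau$ and six have mean $-\rho/3$. Therefore
$$3\tau-2\rho=\mathbb E[c_Xc_Y],\qquad |3\tau-2\rho|\le N:=\min_i\,(3a_i-2b_i). \tag{6}$$
Note also that $|\tau|\le\min\{a_1,a_2\}$.

### A.2. Inequalities involving one margin

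**Lemma A.2.** *Let $i\in\{1,2\}$ and $L_i=1-m_i$.*

*(i) $\rho\le\Psi(\tau-t_i)+s_i$.*

*(ii) $\rho\le b_i$.*

*(iii) For $0<x\le\frac12$ and $B=1-2x+2x^2$,*
$$\rho-2x\tau\le B+s_i-2xt_i-2\,\mathbb E\big[(\pi_i-x)_+^2\big]-2L_i(x-L_i)_+^2 .$$

*Proof.* By symmetry, take $i=1$. Break the ties among the $Y_k$ by independent uniform labels, as in [7, 14]. Given the observations, each new sign has conditional mean $\eta_{kl}$, so $\tau$ and $\rho$ do not change. We may thus assume that $Y$ has no ties.

Call observations $k$ and $l$ *concordant* if $\xi_{kl}\eta_{kl}=1$. The probability that a pair is not concordant is
$$w=t_1+\frac{a_1-\tau}2=\frac{1-(\tau-t_1)}2 .$$
Let $\Delta$ be the probability that three observations are pairwise concordant. On that event $c_Xc_Y=1$. Elsewhere $c_Xc_Y\ge-\mathbb 1(c_X\neq0)$. Eq. (6) therefore gives
$$3\tau-2\rho\ge2\Delta-(1-3t_1+2s_1).$$
Substituting $\tau-t_1=1-2w$, we find
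$$\rho\le1+s_1-(\Delta-1+3w). \tag{7}$$

(i) Form the graph of concordant pairs among the first $n$ observations. By the strong law for U-statistics, its edge and triangle densities tend to $1-w$ and $\Delta$. Theorem 2.2 gives $\Delta-1+3w\ge2g(w)$. By Eq. (7),
$$\rho\le s_1+1-2g(w)=s_1+\Psi(\tau-t_1).$$

(ii) We use Goodman's counting argument [10]. Let $D$ be the conditional probability, given observation 1, that observations 1 and 2 are not concordant. Then $\mathbb E[D]=w$ and $D\ge\pi_1$, where $\pi_1$ is evaluated at $X_1$.

Let $K\in\{0,1,2,3\}$ be the number of non-concordant pairs among three observations. Checking the four values shows that
$$\mathbb 1(K=0)-1+K\ge\frac23\binom K2.$$
Since $\mathbb E\binom K2=3\,\mathbb E[D^2]$, it follows that $\Delta-1+3w\ge2\,\mathbb E[D^2]$. Eq. (7) becomes
$$\rho\le1+s_1-2\,\mathbb E[D^2]. \tag{8}$$
As $\mathbb E[D^2]\ge s_1$, this proves (ii).

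(iii) Combining Eq. (8) with $\tau=1+t_1-2\,\mathbb E[D]$ gives
$$\rho-2x\tau\le B+s_1-2xt_1-2\,\mathbb E[(D-x)^2].$$
Write $m=m_1$ and $L=L_1$. It remains to show that
$$\mathbb E[(D-x)^2]\ge\mathbb E\big[(\pi_1-x)_+^2\big]+L(x-L)_+^2. \tag{9}$$
If $L\ge x$, this follows from $D\ge\pi_1$.

Suppose that $L<x$, so that $m>x$. Let $A_k$ be the event that $X_k$ falls on the largest atom. All other atoms have mass at most $L$, so the right-hand side of Eq. (9) equals $m(m-x)^2+L(x-L)^2$.

Let $H$ be the conditional probability, given observation 1, that exactly one of $A_1,A_2$ occurs and the two observations are not concordant. By exchangeability,
$$\mathbb E[H\,\mathbb 1(A_1)]=\mathbb E[H\,\mathbb 1(A_1^c)].$$
On $A_1$ we have $D=m+H$, and on $A_1^c$ we have $D\le L+H$. The tangent lines of $u\mapsto(u-x)^2$ at $m$ and at $L$ then give
$$(D-x)^2\ge\begin{cases}(m-x)^2+2(m-x)H&\text{on }A_1,\\ (x-L)^2-2(x-L)H&\text{on }A_1^c.\end{cases}$$
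Take expectations. Since $(m-x)-(x-L)=1-2x\ge0$, the terms containing $H$ have a non-negative sum. This proves Eq. (9). ∎

### A.3. Proof of Theorem 3.1

Write $z=\tau_\mu$, so that $\tau=z\bar a$. Since $|\tau|\le\min_ia_i\le\bar a$, we have $|z|\le1$. Replacing $Y$ by $-Y$ changes the signs of $\tau$ and $\rho$ and leaves $\bar a$ and $\bar b$ unchanged. It therefore suffices to prove
$$\rho\le\Psi(z)\,\bar b, \tag{10}$$
with strict inequality when $|z|<1$ and $t>0$. For $z=1$, this follows from Lemma A.2(ii).

**Step 1: the range $-1\le z\le0$.** By Lemma A.1(i), Eq. (10) is equivalent to
$$2\rho-3\tau\le(1+z)\,\bar b+(-z)(3\bar a-2\bar b).$$
The left-hand side is at most $N$, by Eq. (6). The right-hand side is a convex combination of two numbers that are both at least $N$. Indeed, $3\bar a-2\bar b\ge N$ by Eq. (1), and $\bar b\ge\min_ia_i\ge N$.

If $t>0$, a margin with the smaller value of $a_i$ has $s_i<t_i$, and hence $3a_i-2b_i<a_i$. Then $\bar b>N$, and the inequality is strict for $z>-1$.

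**Step 2: a reduction for $0<z<1$.** For the rest of the proof, put
$$x=\frac{1-z}2\in\Big(0,\frac12\Big),\qquad \varepsilon=g(x)-x^2,\qquad \psi=\Psi(z)=1-2x^2-2\varepsilon .$$
Let $0\le\lambda\le2x$. Then $\lambda z\le\frac14<\psi$, so $\psi b_i\ge\lambda za_i$. Eq. (1) gives
$$\psi\bar b-\lambda\tau=\psi\bar b-\lambda z\bar a\ge\min_i\,(\psi b_i-\lambda za_i).$$
It is thus enough to find one $\lambda\in[0,2x]$ such that
$$\rho-\lambda\tau\le\psi b_i-\lambda za_i\qquad\text{for both }i=1,2, \tag{11}$$
with strict inequalities when $t>0$. Call margin $i$ *light* if $m_i<x$, and *heavy* otherwise. A light margin satisfies $s_i\le xt_i$, strictly if $t_i>0$.

**Step 3: both margins are light.** Take $\lambda=\frac32x$, and choose $j$ with $t_j=t$. We have $-1\le\tau-t\le z$. Lemmas A.2(i) and A.1(ii) give $\rho\le\psi-\lambda(z-\tau+t)+s_j$. Hence
$$\rho-\lambda\tau\le\psi-\lambda z-\tfrac12xt,$$
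strictly if $t>0$. On the other hand, $\psi-\frac32z\le\frac12$ by Lemma A.1(iii). So for each $i$,
$$\psi b_i-\lambda za_i\ \ge\ \psi-\lambda z-xt_i\big(\psi-\tfrac32z\big)\ \ge\ \psi-\lambda z-\tfrac12xt .$$
These two estimates prove Eq. (11).

**Step 4: at least one margin is heavy.** Take $\lambda=2x$, and write
$$\Lambda_i=\psi b_i-2xza_i,\qquad B=1-2x+2x^2.$$
We shall prove that $\rho-2x\tau<\Lambda_i$ for both margins. Note that $\psi-2xz=B-2\varepsilon$ and
$$\Lambda_i=B-2\varepsilon b_i-(1-2x^2)s_i+2xzt_i .$$
Subtracting the bound in Lemma A.2(iii) from this expression gives
$$\tfrac12\big(\Lambda_i-\rho+2x\tau\big)\ge\mathbb E[h(\pi_i)]+L_i(x-L_i)_+^2-\varepsilon b_i, \tag{12}$$
where
$$h(u)=2x(1-x)u-(1-x^2)u^2+(u-x)_+^2=x^2(1-u)^2-(x-u)_+^2 .$$
The function $h$ is non-negative on $[0,1]$, because $x-u\le x(1-u)$.

*The inequality for a heavy margin.* Let $m=m_i\ge x$ and $L=1-m>0$. The largest atom alone gives $\mathbb E[h(\pi_i)]\ge mx^2L^2$ and $b_i\le1-m^3=L(1+m+m^2)$. By Lemma A.1(iii), the right-hand side of Eq. (12) is therefore positive provided that
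$$mLx^2+(x-L)_+^2>\tfrac29x^3(1+m+m^2). \tag{13}$$

- If $m\le\frac12$, the left-hand side of Eq. (13) is at least $\frac12x^3$, and the right-hand side is at most $\frac7{18}x^3$.
- If $m>\frac12$, then $1+m+m^2\le\frac72m$, so the right-hand side is at most $\frac79mx^3$. Put $v=(x-L)_+$. Then $L\ge x-v$, and the left-hand side is at least
$$m\,(x^3-vx^2+v^2)\ge m\big(x^3-\tfrac14x^4\big)\ge\tfrac78mx^3 .$$

Thus Eq. (13) holds in both cases, and $\rho-2x\tau<\Lambda_i$ for every heavy margin.

*The inequality for a light margin.* Suppose that margin $i$ is light and margin $j$ is heavy. Since $\pi_i<x$ and $xt_i\ge s_i$,
$$\mathbb E[h(\pi_i)]=2x(1-x)t_i-(1-x^2)s_i\ge(1-x)^2s_i\ge\tfrac14s_i .$$
If $s_i>4\varepsilon$, the right-hand side of Eq. (12) is positive, as required.

If instead $s_i\le4\varepsilon$, then $\psi-2z\le\frac12$ gives
$$\Lambda_i=B-2\varepsilon-\psi s_i+2xzt_i\ \ge\ B-2\varepsilon-(\psi-2z)s_i\ \ge\ B-4\varepsilon\ \ge\ B-\tfrac89x^3 .$$
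We now use the heavy margin. Lemma A.2(iii) implies
$$\rho-2x\tau\le B-\mathbb E[f(\pi_j)],\qquad f(u)=2xu-u^2+2(u-x)_+^2 .$$
The function $f$ is non-negative on $[0,x]$ and equals $x^2+(u-x)^2$ for $u\ge x$. Hence $\mathbb E[f(\pi_j)]\ge m_jx^2\ge x^3$, and
$$\rho-2x\tau\le B-x^3<\Lambda_i.$$

This establishes Eq. (11) strictly for both margins and completes the proof. ∎

### A.4. Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2(a).** We use a homotopy argument, as in the continuous case [19]. For a copula $C$, let $\Theta(C)$ be its pair $(\tau,\rho)$. Let $\widehat\Theta(C)$ be the pair $(\tau_\mu,\rho_\mu)$ of $(F^{-1}(U),G^{-1}(V))$, where $(U,V)\sim C$.

Both maps are continuous under weak convergence of copulas. For $\widehat\Theta$, the denominators are fixed. Moreover, $\operatorname{sign}(F^{-1}(u)-F^{-1}(u'))$ can be discontinuous only if $u=u'$, or if $u$ or $u'$ is an endpoint of an interval on which $F^{-1}$ is constant. This is a null set for independent uniform variables. The same holds for $G$.

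Applying $F^{-1}$ and $G^{-1}$ changes a sign only when it creates a tie. It thus changes $\tau$ by at most $2t$ and $\rho$ by at most $6t$. By Theorem 3.1, $|\tau_\mu|\le1$ and $|\rho_\mu|\le1$, so the correction changes each coefficient by at most a further $t$. Hence
$$\|\widehat\Theta(C)-\Theta(C)\|_\infty\le7t. \tag{14}$$

For $0<r\le1$, divide $[0,1]$ into consecutive intervals of length $r$, the last one possibly shorter. Let $C_r$ be the ordinal sum of countermonotone copulas on these intervals, and let $C_0$ be the comonotone copula. The path $r\mapsto C_r$ is continuous. If the intervals have lengths $r_k$, then
$$\Theta(C_r)=\Big(1-2\sum_kr_k^2,\ 1-2\sum_kr_k^3\Big).$$
This traces the graph of $\Psi$ from $(1,1)$ to $(-1,-1)$. The reflected copulas, obtained by replacing $V$ with $1-V$, trace the lower boundary back to $(1,1)$. Together they form a loop of copulas whose image under $\Theta$ goes once around $\partial\Omega$.

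Let $\omega\in\Omega$ have distance greater than $7t$ from $\partial\Omega$. By Eq. (14), the image of the loop under $\widehat\Theta$ also winds once around $\omega$. The set of copulas is convex, so the loop can be contracted to a point within it. If $\widehat\Theta$ never took the value $\omega$, the winding number would be zero. Hence $\omega$ is attained. ∎

**Proof of Theorem 3.2(b).** Take $\mu$ to be the geometric mean, and suppose without loss of generality that $a_1\le a_2$. Since $m_i^2\le t_i$, we have $2s_i\le2t_i^{3/2}\le t_i+t_i^2$. Therefore
$$0\le3a_i-2b_i\le a_i^2.$$
It follows that $1-a_2/3\le2\bar b/(3\bar a)\le1$, and so $0\le3\bar a/(2\bar b)-1\le a_2/2$. Now write
$$\rho_b-\tau_b=\tau_b\Big(\frac{3\bar a}{2\bar b}-1\Big)-\frac{3\tau-2\rho}{2\bar b}.$$
Using $|\tau_b|\le a_1/\bar a$, $\bar b\ge\bar a$ and Eq. (6), we obtain
$$|\rho_b-\tau_b|\le\frac{a_1a_2+a_1^2}{2\bar a}\le\bar a.\qquad∎$$

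**Proof of Corollary 3.3.** Part (a) follows from Theorems 2.1 and 3.1.

In (b) and (c), Theorem 3.1 excludes all points outside $\Omega$ and all boundary points other than $\pm(1,1)$. Each class contains margins with arbitrarily small $t$, so Theorem 3.2(a) gives every interior point. The choice $Y=X$ gives $(1,1)$. A Bernoulli variable $X$ with $Y=1-X$ gives $(-1,-1)$.

It remains to exclude $\tau_b=-1$ for zero-inflated continuous variables. Equality in the Cauchy–Schwarz inequality would give $\xi_{12}=-\eta_{12}$ almost surely. The ties in the two margins would then coincide, so that $\{X=0\}=\{Y=0\}$ almost surely. But an observation at the origin is concordant with one whose coordinates are both positive, and such pairs would have positive probability. This is a contradiction. ∎

### A.5. Proof of Theorem 3.4

(a) By Eq. (3), $\tau_{\max}=\min\{a_1,a_2\}$ and $\rho_{\max}=\min\{b_1,b_2\}$. Apply Theorem 3.1 with $\mu=\min$.

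(b) Let $0<\delta<\min\{p_1,p_2\}$. Let $U$ be uniform on $(0,1)$, and put
$$V=(\delta-U)\bmod1,\qquad (X,Y)=(F^{-1}(U),G^{-1}(V)).$$
Both variables are zero with probability $\delta$, and both are positive with probability $v=q+\delta$. Only $X$ is zero with probability $p_1-\delta$, and only $Y$ is zero with probability $p_2-\delta$.

A pair of observations is tied in some coordinate with probability $p_1^2+p_2^2-\delta^2$. It is concordant exactly when one observation is at the origin and the other has two positive coordinates. By Eq. (4),
$$\tau=-(1-p_1^2-p_2^2+\delta^2)+4\delta v=\tau_{\min}+4q\delta+3\delta^2 .$$

The map $u\mapsto(\delta-u)\bmod1$ reverses cyclic orientation. Thus $c_Xc_Y=-1$ on every triple without ties, and Eq. (6) gives
$$2\rho-3\tau=v^3+3v^2(1-v)+6v(p_1-\delta)(p_2-\delta).$$
Expanding in $\delta$, we find
$$\rho=\rho_{\min}+3(2q+p_1p_2)\,\delta+3(1+q)\,\delta^2+2\delta^3 .$$
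For small $\delta$, both $\tau$ and $\rho$ are negative, and
$$\lim_{\delta\downarrow0}\frac{1+\rho^*}{1+\tau^*}=\frac32\cdot\frac{(2q+p_1p_2)(1-p_1^2-p_2^2)}{2q\,(1-p_1^3-p_2^3)},$$
where the limit is infinite if $q=0$. Under Eq. (5) it exceeds $\frac32$, so Daniels' inequality fails for small $\delta$.

(c) Let $0<\delta<\frac12$ and $u=\frac12-\delta$. Put mass $u$ on each of $(0,0)$ and $(2,2)$, and mass $\delta$ on each of $(1,1)$ and $(0,2)$. Then
$$\tau=2(u^2+2u\delta-\delta^2)=\tfrac12-4\delta^2.$$
The only triples without ties consist of the three diagonal points, so Eq. (6) gives $3\tau-2\rho=6u^2\delta$.

The comonotone distribution with the same margins has masses $u,\delta,\delta,u$ at $(0,0),(0,1),(1,2),(2,2)$. Its tau is $\frac12$, and it has no triples without ties. Hence $\tau_{\max}=\frac12$ and $\rho_{\max}=\frac34$. For small $\delta$, both $\tau$ and $\rho$ are positive, and
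$$1-\tau^*=8\delta^2,\qquad 1-\rho^*=\delta(1+2\delta)^2 .$$
The ratio $(1-\rho^*)/(1-\tau^*)$ therefore tends to infinity as $\delta\downarrow0$. The count example of Section 4 is the case $\delta=1/20$. ∎
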